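# A Polynomial-Time Approximation Scheme for Wasserstein Variance Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariance across environments can reveal the direct causes of a target, but searching for an invariant model is costly. Wasserstein variance minimization (WVM; Martinet et al., 2022) replaces the $2^p$ subset tests of invariant causal prediction by $p$ nonconvex programs. Its guarantees concern their global minima, and whether these can be computed efficiently was left open. We give a polynomial-time approximation scheme. It requires only a Poincaré inequality for the predictors and a bounded fourth moment for the target. It therefore allows nonlinear mechanisms, hidden confounders, feedback, dense coefficient vectors and any number of unknown interventions. For Lipschitz models with Gaussian noise, additive accuracy $\varepsilon$ costs $p^{\mathrm{poly}(1/\varepsilon)}$. Under the exponential time hypothesis, this form of running time is necessary, and moment bounds cannot replace the Poincaré inequality. Our method also proves a general theorem: the low-dimensional projections of a Poincaré distribution, jointly with an arbitrary target, can all be listed to any fixed accuracy in polynomial time. This gives global guarantees for multi-index models with nonadditive noise.

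## 1 INTRODUCTION

A variable can predict an outcome well without having any effect on it. The difference shows when the system is perturbed. The equation linking the outcome to its direct causes survives interventions on other variables, while other associations may not. Invariant causal prediction (ICP; Peters et al., 2016) turns this into a method. It tests each subset of the $p$ predictors for invariance across environments and reports the predictors common to all accepted subsets.

The cost of this search is a basic obstacle. Gu et al. (2025) proved that deciding whether some subset has nonzero invariant regression coefficients is NP-hard, already for two environments. Efficient methods with guarantees exploit special structure. For instance, the causal Dantzig (Rothenhäusler et al., 2019) and NegDRO (Wang et al., 2024) assume a linear structural causal model (SCM) with additive interventions. Another line of work attacks the combinatorial search by mixed-integer programming (Zhang et al., 2026).

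Martinet et al. (2022) proposed a different route. They ask only that the residuals have the same law in all environments, and they measure the failure of this property by the *Wasserstein variance*. They minimize this loss $p$ times, leaving out one predictor each time. Like the independence criteria used with instrumental variables (Saengkyongam et al., 2022), the approach tolerates hidden confounding. However, each of the $p$ programs is nonconvex. An optimizer that stops above the global minimum can declare a non-cause to be causal, so the validity of the method depends on the optimization. The authors expected the problem to be tractable for linear predictors and left the question open.

In this work, we answer that question. For every fixed accuracy, the global minimum can be found from samples in time polynomial in the numbers of predictors and environments. We assume nothing about the graph, the sparsity of the causal coefficients, or the targets of the interventions. We also prove two limits, under a standard complexity hypothesis. The degree of the polynomial must grow as a power of the inverse accuracy. If our regularity condition is replaced by moment bounds, even constant accuracy is intractable.

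The algorithm rests on a general fact about projections. It is classical that *most* projections of a high-dimensional distribution are nearly Gaussian (Diaconis and Freedman, 1984), but an optimizer looks for the exceptional ones. We show that, under a Poincaré inequality, *every* projection is approximately determined by its mean, its variance and one of polynomially many cells containing its direction. This makes projection pursuit (Huber, 1985) globally solvable to fixed accuracy. For Gaussian predictors, a related reduction to a low-dimensional search underlies the proper agnostic learner of Diakonikolas et al. (2021). For Poincaré distributions, Kothari and Steinhardt (2017) certified upper bounds on directional moments, but only up to constant factors.

Section 2 gives the setting. Section 3 describes the two parts of the algorithm, and Section 4 states the main results. Section 5 covers numerical matters, and Section 6 discusses limitations. Proofs are in the appendices.

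## 2 BACKGROUND

We observe independent samples of $(X^e,Y^e)\in\mathbb R^p\times\mathbb R$, with $p\ge2$, in environments $e\in[E]$. The environments have given positive weights $w_e$ that sum to one. Fix a radius $B\ge1$.

**Assumption 1 (Invariant residuals).** There is $\beta^*$ with $|\beta^*|\le B$ such that the law of $Y^e-\beta^{*\top}X^e$ does not depend on $e$. Its support $S^*$ is the set of direct causes.

The residual may depend on the predictors, as it does under hidden confounding or feedback. This assumption is needed only to interpret the output causally.

**Wasserstein Variance Minimization (WVM).** For laws $\nu_e$ on $\mathbb R$ with quantile functions $F_e^{-1}$, the Wasserstein variance is
$$
\mathrm{WV}(\boldsymbol\nu)=\inf_\nu\sum_e w_eW_2^2(\nu_e,\nu)=\int_0^1\sum_e w_e\Big(F_e^{-1}(t)-\sum_{e'}w_{e'}F_{e'}^{-1}(t)\Big)^2dt. \tag{1}
$$
The triangle inequality gives
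$$
\big|\sqrt{\mathrm{WV}(\boldsymbol\nu)}-\sqrt{\mathrm{WV}(\boldsymbol\nu')}\big|^2\le\sum_e w_eW_2^2(\nu_e,\nu_e'). \tag{2}
$$
Write $\mathrm{WV}(\beta)$ when $\nu_e$ is the law of $Y^e-\beta^\top X^e$. For $S\subseteq[p]$, put
$$
\Gamma_{-S}=\min\{\mathrm{WV}(\beta):|\beta|\le B,\ \beta_S=0\},
$$
and abbreviate $\Gamma_{-\{k\}}$ to $\Gamma_{-k}$. Under Assumption 1, $\Gamma_{-S}>0$ implies that $S$ contains a direct cause. WVM aims to recover $\{k:\Gamma_{-k}>0\}$.

**Regularity.** We use two conditions.

**Assumption 2 (Poincaré predictors).** For every $e$, we have $\mathbb E(Y^e)^4\le L^4$ and $\operatorname{Var}f(X^e)\le L^2\,\mathbb E|\nabla f(X^e)|^2$ for all smooth $f$.

**Assumption 3 (Lipschitz model with Gaussian noise).** In addition, $(X^e,Y^e)=\Phi_e(G^e)$, where $\Phi_e$ is $L$-Lipschitz and $G^e$ is a standard Gaussian vector of any dimension.

The Poincaré inequality is preserved by products and Lipschitz maps. It therefore holds for any SCM whose solution is an $L$-Lipschitz function of independent noises with Poincaré constant one. Examples of such noises are suitably scaled Gaussian, uniform and Laplace variables. The graph may have cycles and arbitrarily many hidden variables. For a linear Gaussian SCM, the squared Lipschitz constant is the largest eigenvalue of the covariance matrix. The algorithm knows $L$ but not the maps $\Phi_e$, which may be unrelated across environments.

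**Additional Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Constants $C$ are absolute, and $C_r$ depends only on $r$. Both may change from line to line. Throughout, $\varepsilon,\delta,\alpha\in(0,1/2)$. Replacing $(X,Y,\beta)$ by $(X/L,\,Y/(LB),\,\beta/B)$ reduces the upper bounds to $L=B=1$. We use this normalization in Section 3 and Appendices A–C.

## 3 GLOBAL WASSERSTEIN VARIANCE MINIMIZATION

A Euclidean net of the coefficient ball has exponential size. We replace the Euclidean norm by a weaker seminorm that is learned from the data. Together with means and variances, it still controls the laws of the residuals.

**Definition 1 (Balanced forms).** Let $T$ be a trilinear form on three finite-dimensional Euclidean spaces. Let $[\![T]\!]$ be the largest Frobenius norm of a bilinear form obtained by inserting a unit vector in one of its three arguments. Call $T$ *balanced* if $[\![T]\!]\le1$. Write $T[v]$ for the matrix of $T(\cdot,\cdot,v)$.

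The following properties are immediate:

- $[\![T]\!]\le\|T\|_F$ and $\|T[v]\|\le[\![T]\!]\,|v|$.
- Composing the last argument with a linear map $J$ multiplies $[\![T]\!]$ by at most $\|J\|$.
- The block-diagonal sum $T[v]=\bigoplus_{j\le n}T_j[v]$ has $\|T[v]\|=\max_j\|T_j[v]\|$ and $[\![T]\!]\le\sqrt n\max_j[\![T_j]\!]$.

**Comparing Projections.** Consider one environment. For a matrix $A=(a_1,\dots,a_r)\in\mathbb R^{p\times r}$, let $\pi(A)$ be the law of $(Y,A^\top(X-\mathbb EX))$. Given a form $T$ and a symmetric matrix $\hat\Sigma$, put
$$
\Delta(A,A')=\sum_l\|T[a_l-a_l']\|+\sum_{l,l'}\big|a_l^\top\hat\Sigma a_{l'}-a_l'^\top\hat\Sigma a'_{l'}\big|.
$$

**Proposition 1 (Comparison of projections).** Suppose Assumption 2 holds. For all $r$ and $\varepsilon$ there are $\delta>0$ and $K$, independent of $p$, with the following property. From $p^K\log(1/\alpha)$ observations, one can compute $T$ and $\hat\Sigma$ in time polynomial in that number. The spaces on which $T$ acts have dimension at most $p^K$. With probability at least $1-\alpha$, the form $T$ is balanced, $\|\hat\Sigma\|\le2$, and
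$$
\Delta(A,A')\le\delta\quad\Longrightarrow\quad W_2(\pi(A),\pi(A'))\le\varepsilon
$$
for all $A,A'$ of Frobenius norm at most one. Under Assumption 3, both $K$ and $1/\delta$ are at most $\varepsilon^{-C_r}$.

**Finding a Representative.** It remains to produce a point that is close in this sense to an unknown minimizer. We state the task abstractly.

Let $I$ be a finite set with probability weights $\omega_i$. For each $i$, let $T_i$ be a balanced form on $\mathbb R^N\times\mathbb R^N\times\mathbb R^D$, where $N\ge D+1$. Let $Q_i$ be a symmetric matrix of order $D+1$ with $\|Q_i\|\le1$. Put
$$
q_i(\theta)=(1,\theta)^\top Q_i(1,\theta),\qquad \|v\|_T=\sum_i\omega_i\|T_i[v]\|,
$$
$$
\rho(\theta,\theta')=\|\theta-\theta'\|_T+\sum_i\omega_i|q_i(\theta)-q_i(\theta')|.
$$
A matrix $M\succeq0$ with $M_{00}=1$ determines a mean $u(M)$ and a covariance $V(M)\succeq0$ through
$$
M=\begin{pmatrix}1&u^\top\\u&uu^\top+V\end{pmatrix}.
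$$

> **Algorithm 1: One random trial**
>
> **Input:** $(\omega_i,T_i,Q_i)_{i\in I}$ and $\delta$. **Output:** a point of the unit ball of $\mathbb R^D$.
>
> 1. Draw $z\sim\mathcal N(0,\sigma^2I_D)$, where $\sigma=\delta/\sqrt{\log(2N)}$.
> 2. Let $m=\lceil\delta^{-2}\log(2N)\rceil$. Independently, draw $i_1,\dots,i_m$ from $\omega$ and $c_1,\dots,c_m$ uniformly from $\delta\mathbb Z\cap[-2,2]$.
> 3. Let $\mathcal K$ be the convex set of matrices $M\succeq0$ with
> $$M_{00}=1,\quad\operatorname{tr}M\le2,\quad\|u(M)-z\|_T\le4\delta,\quad|\langle Q_{i_t},M\rangle-c_t|\le2\delta\ \ (t\le m).$$
> 4. Let $M$ minimize $\|M\|_F$ over $\mathcal K$, and abort if $\mathcal K$ is empty. If $\|V(M)\|>\delta^4$, take a unit top eigenvector $y$ of $V(M)$ and draw $c$ uniformly from $\frac{\delta^2}2\mathbb Z\cap[-1,1]$. Add the constraint $(-c,y)^\top M(-c,y)\le\delta^4/2$ to $\mathcal K$, and repeat this step.
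> 5. Draw $\theta'\sim\mathcal N(u(M),V(M))$ and return $\theta'/\max(1,|\theta'|)$.

**Proposition 2 (Success of a trial).** Algorithm 1 runs in time polynomial in $N$, $|I|$ and $1/\delta$. For every fixed $\theta^\circ$ in the unit ball, its output satisfies $\rho(\theta,\theta^\circ)\le C\delta$ with probability at least $N^{-C\delta^{-9}}$.

The full procedure computes a form for each environment and repeats Algorithm 1 polynomially many times. It keeps the candidate with the smallest estimated Wasserstein variance.

**Connection with Earlier Algorithms.** Step 1 is the usual proof of the dual Sudakov inequality (Ledoux and Talagrand, 1991), used as an algorithm. Covering nets and random contractions were applied to tensor problems by Brandão and Harrow (2015) and Ma et al. (2016). Gradient sets of small Gaussian width are central to Eldan (2018). Steps 4 and 5 follow the idea of conditioning a semidefinite solution until it can be rounded (Barak et al., 2011). Systems of a fixed number of quadratic equations were solved in polynomial time by Barvinok (1993).

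## 4 THEORETICAL ANALYSIS

Our main result concerns the programs that WVM has to solve. The proof is in Appendix C.

**Theorem 1 (Approximation scheme).** Suppose Assumption 2 holds, and let $S\subseteq[p]$. For every $\varepsilon$ there are a number $c=c(\varepsilon)$ and a randomized algorithm with the following properties. It uses $p^c\log(E/\alpha)$ observations per environment and time $p^c(E\log(2/\alpha))^{O(1)}$. It returns $\hat\Gamma_{-S}$ and a vector $\hat\beta$ with $|\hat\beta|\le B$ and $\hat\beta_S=0$. With probability at least $1-\alpha$,
$$
\mathrm{WV}(\hat\beta)\le\Gamma_{-S}+\varepsilon L^2B^2,\qquad|\hat\Gamma_{-S}-\Gamma_{-S}|\le\varepsilon L^2B^2.
$$
Under Assumption 3, $c(\varepsilon)\le\varepsilon^{-C}$.

Applying the theorem to each singleton, with failure probability $\alpha/p$, gives the causal guarantee.

**Corollary 1 (Recovery of causes).** Under Assumptions 1 and 2, the set $\hat S=\{k:\hat\Gamma_{-k}>\varepsilon L^2B^2\}$ is computable in polynomial time for fixed $\varepsilon$. With probability at least $1-\alpha$,
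$$
\{k:\Gamma_{-k}>2\varepsilon L^2B^2\}\subseteq\hat S\subseteq S^*.
$$

The second inclusion needs no identifiability condition. The same test applies to a block $S$ of individually weak predictors. Also, $\beta^*$ may spread a constant fraction of its norm over all $p$ coordinates, in which case no vector of bounded support approximates it.

**A Margin That Does Not Shrink with the Dimension.** Consider two equally weighted environments in which $Z^e=(X^e,Y^e)$ solves
$$
Z^e=\mathbf B_eZ^e+\mathbf F_eU+\xi^e,
$$
with $I-\mathbf B_e$ invertible and $U$ a hidden Gaussian vector. The equation for $Y$ is the same in both environments, with coefficients $\beta^*$. All other equations may change. The noises $\xi^e_j$ are independent of each other and of $U$, with mean zero and unit variance. They are Gaussian, except that the noises of the predictors in environment 2 are uniform. Suppose Assumption 3 holds and the columns of $\mathbf B_2$ have $\ell_1$-norm at most $b$. Appendix D shows that
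$$
\Gamma_{-k}\ge\frac{|\beta_k^*|^8}{C(1+b)^{16}(LB)^6}. \tag{3}
$$
Corollary 1 thus finds every cause of a given strength, however large $p$ is. If the coefficients agree in the two environments, then so do all means and covariances. A comparison of first and second moments then detects nothing.

**Nonlinear Models and Nonadditive Noise.** The method does not depend on the particular loss.

**Theorem 2 (Listing all projections).** Suppose Assumption 2 holds and $|\mathbb EX^e|\le L$ for all $e$. Fix $r$ and $\varepsilon$. With the resources of Theorem 1 and $c=c(r,\varepsilon)$, one can compute a list $\mathcal L$ of $p\times r$ matrices of Frobenius norm at most $B$. With probability at least $1-\alpha$, for every $A$ with $\|A\|_F\le B$ there is $A'\in\mathcal L$ such that
$$
\sum_e w_eW_2^2\big(\operatorname{law}(Y^e,A^\top X^e),\operatorname{law}(Y^e,A'^\top X^e)\big)\le\varepsilon^2L^2B^2.
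$$
Under Assumption 3, $c(r,\varepsilon)\le\varepsilon^{-C_r}$.

Assumption 2 places no smoothness condition on the target, which may be discrete. For $E=1$, evaluating a Lipschitz loss over the list solves the corresponding projection pursuit or agnostic regression problem to fixed accuracy.

Martinet et al. (2022) also asked for an extension to nonadditive noise. Suppose $Y=g(A^\top X,\xi)$, where $g$ is invertible in $\xi$. The invariant residual is then $\xi=\psi(Y,A^\top X)$ for some function $\psi$.

**Corollary 2 (Nonadditive multi-index models).** Take $L=B=1$ in Theorem 2. Let $\Psi$ be a class of 1-Lipschitz functions on $\mathbb R^{1+r}$ that vanish at the origin. Suppose we are given a finite subset $\Psi_\varepsilon$ that is $\varepsilon$-dense in the supremum norm on the ball of radius $1/\varepsilon$. Then
$$
\inf_{\|A\|_F\le1,\ \psi\in\Psi}\mathrm{WV}\Big(\big(\operatorname{law}\psi(Y^e,A^\top X^e)\big)_e\Big)
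$$
can be estimated and attained within $C_r\varepsilon$, with probability at least $1-\alpha$. The resources are those of Theorem 2, multiplied by a polynomial in $|\Psi_\varepsilon|$.

Such subsets exist with size $\exp(\varepsilon^{-C_r})$, independently of $p$. A lower bound on $\partial_y\psi$ in the definition of $\Psi$ excludes trivial residuals.

**Limits of Tractability.** We use the randomized exponential time hypothesis: 3-SAT on $n$ variables has no randomized algorithm with running time $2^{o(n)}$.

**Theorem 3 (Lower bounds).** Assume this hypothesis. The following statements hold for algorithms that succeed with probability $2/3$. They hold even when $X_1$ is the only direct cause and the noise of the target is independent of all predictors.

(a) Under Assumption 3, no algorithm estimates $\Gamma_{-1}$ within $\varepsilon L^2B^2$ in time $f(\varepsilon)(pE)^{o(\varepsilon^{-1/5})}$, for any computable $f$. This is already true for linear models with independent predictors.

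(b) Let $E=2$ and $B=1$. Suppose each $(X^e,Y^e)$ is a centered quadratic polynomial of a Gaussian vector, with covariance at most $3I$. There is an absolute $\varepsilon_0>0$ such that no polynomial-time algorithm estimates $\Gamma_{-1}$ within $\varepsilon_0$ for all such models.

By Theorem 1 and part (a), the optimal exponent under Assumption 3 lies between two powers of $1/\varepsilon$. In part (b), all one-dimensional projections have uniformly subexponential tails. Tail bounds of this kind therefore cannot replace Assumption 2.

## 5 IMPLEMENTATION DETAILS

**Convex Programs.** We describe the algorithms in exact arithmetic, but inverse-polynomial precision is enough. On the success event of Proposition 2, the matrix $M^\circ=(1,\theta^\circ)(1,\theta^\circ)^\top$ satisfies every random constraint with slack at least $\delta^4/4$. Mix it with a small multiple of $\operatorname{diag}(1,I_D/(2D))$. The result is the center of a ball of radius $\delta^4/\mathrm{poly}(N)$ inside $\mathcal K$, relative to $\{M_{00}=1\}$.

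All constraints have efficient separation oracles, so the ellipsoid method applies. A trial may abort when the volume of $\mathcal K$ is too small. Since $\|M\|_F^2$ is strongly convex, a feasible point with nearly minimal value is close to the minimizer. Using such a point changes only the constants in Appendix B. The lower bounds concern algorithms that read observations to polynomially many bits.

**Gaussian Environments.** For jointly Gaussian data, a residual law is determined by its mean and variance, so no forms are needed. If $E$ is fixed, one can omit Step 1 and use every index once in Step 2. The success probability of a trial then does not depend on $p$, and the running time is $f(\varepsilon,E)\,p^{O(1)}$.

## 6 DISCUSSION

WVM can be solved globally in polynomial time at every fixed accuracy, for a large nonparametric class of causal models. Under the exponential time hypothesis, it cannot be solved in time polynomial in the inverse accuracy as well.

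This is a result about complexity. Our exponents are far too large for practical use, and we report no experiments. Under Assumption 2 alone, we give no explicit bound on $c(\varepsilon)$. The error is additive, so the guarantee covers causes, or blocks of causes, whose margin is bounded below. When the predictors have bounded means, only boundedly many single causes can have a given margin, although there may be arbitrarily many weaker ones. Like WVM itself, we do not test the independence condition in the original ICP hypothesis.

It remains open whether sub-Gaussian tails alone allow an approximation scheme, and what the best exponent is under Assumption 3.

## References

Barak, B., Raghavendra, P., and Steurer, D. (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.

Barvinok, A. (1993). Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.*, 10.

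Brandão, F. and Harrow, A. (2015). Estimating operator norms using covering nets. arXiv:1509.05065.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 143.

Chen, J., Huang, X., Kanj, I., and Xia, G. (2006). Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.*, 72.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.*, 12.

Diakonikolas, I., Kane, D., Kontonis, V., Tzamos, C., and Zarifis, N. (2021). Agnostic proper learning of halfspaces under Gaussian marginals. *COLT*.

Eldan, R. (2018). Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. *Geom. Funct. Anal.*, 28.

Fournier, N. and Guillin, A. (2015). On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162.

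Gromov, M. and Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*, 105.

Gu, Y., Fang, C., Xu, Y., Guo, Z., and Fan, J. (2025). Fundamental computational limits in pursuing invariant causal prediction and invariance-guided regularization. arXiv:2501.17354.

Harrow, A. and Montanaro, A. (2013). Testing product states, quantum Merlin-Arthur games and tensor optimization. *J. ACM*, 60.

Huber, P. (1985). Projection pursuit. *Ann. Statist.*, 13.

Kothari, P. and Steinhardt, J. (2017). Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Liu, A. and Li, J. (2022). Clustering mixtures with almost optimal separation in polynomial time. *STOC*.

Ma, T., Shi, J., and Steurer, D. (2016). Polynomial-time tensor decompositions with sum-of-squares. *FOCS*.

Martinet, G., Strzalkowski, A., and Engelhardt, B. (2022). Variance minimization in the Wasserstein space for invariant causal prediction. *AISTATS*. arXiv:2110.07064.

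Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction. *J. R. Stat. Soc. B*, 78.

Rothenhäusler, D., Bühlmann, P., and Meinshausen, N. (2019). Causal Dantzig. *Ann. Statist.*, 47.

Saengkyongam, S., Henckel, L., Pfister, N., and Peters, J. (2022). Exploiting independent instruments: identification and distribution generalization. arXiv:2202.01864.

Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8.

Wang, Z., Hu, Y., Bühlmann, P., and Guo, Z. (2024). Causal invariance learning via efficient optimization of a nonconvex objective. arXiv:2412.11850.

Zhang, X., Mazumder, R., and Taeb, A. (2026). Convex mixed-integer programming for invariant predictions from multi-environment data. arXiv:2610.38942.

## A PROOF OF PROPOSITION 1

### A.1 First Steps

The Poincaré inequality gives $\operatorname{Cov}X\preceq I$. It also gives
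$$
\mathbb E\exp|\langle a,X-\mathbb EX\rangle|\le C\qquad(|a|\le1) \tag{4}
$$
(Gromov and Milman, 1983).

Subtract a preliminary estimate of the mean and apply the median-of-means estimator. With probability $1-\alpha$, this estimates all moments of $X$ of order at most $k$ to accuracy $\zeta$, from $(2kp)^{O(k)}\zeta^{-2}\log(1/\alpha)$ observations. The same holds for moments multiplied by a bounded function of $Y$. Under Assumption 3 it also holds for moments of $(X,Y)$. Central moments and cumulants are polynomials in these quantities and obey bounds of the same form. We work on the event that all estimates are accurate.

### A.2 Poincaré Predictors

Take $X$ centered. Let $\Lambda(a)=\log\mathbb Ee^{\langle a,X\rangle}$, and let $\kappa_k=\nabla^k\Lambda(0)$ be the cumulant tensors. Define the symmetric Appell tensors $\mathcal H_k(x)$ by
$$
e^{\langle a,x\rangle-\Lambda(a)}=\sum_{k\ge0}\frac1{k!}\langle\mathcal H_k(x),a^{\otimes k}\rangle. \tag{5}
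$$
Liu and Li (2022) use polynomials of this kind for Poincaré distributions, with a variance bound like the first one below.

**Lemma 1.** For every tensor $M$ of order $k$, we have $\mathbb E\langle\mathcal H_k(X),M\rangle^2\le(k!)^2\|M\|_F^2$. For $j,l\ge1$, the operator norm of $\kappa_{j+l}$ as a map $(\mathbb R^p)^{\otimes l}\to(\mathbb R^p)^{\otimes j}$ is bounded in terms of $j+l$ alone.

*Proof.* We may take $M$ symmetric. By (5), $\mathbb E\mathcal H_k(X)=0$ for $k\ge1$, and
$$
\partial_i\langle\mathcal H_k,M\rangle=k\langle\mathcal H_{k-1},M(e_i,\cdot)\rangle.
$$
The Poincaré inequality and induction give the first claim. Hence $\mathbb E[\mathcal H_j\otimes\mathcal H_l]$ has operator norm at most $j!\,l!$.

The generating function of these expectations is $\exp(\Lambda(a+b)-\Lambda(a)-\Lambda(b))$. Differentiate it $j$ times in $a$ and $l$ times in $b$ at zero. This expresses $\mathbb E[\mathcal H_j\otimes\mathcal H_l]$ as a sum over those partitions of the $j+l$ positions in which every block meets both groups. Each partition contributes the tensor product of the cumulants of its blocks. The partition with one block contributes $\kappa_{j+l}$. Operator norms multiply under tensor products, so all other terms are bounded by induction on $j+l$. ∎

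Let $f_1,f_2,\dots$ enumerate the functions $\cos(sy)$ and $\sin(sy)$ for rational $s$.

**Lemma 2.** Let $\mathcal S$ be the set of laws of $(Y,U)\in\mathbb R^{1+r}$ with $\mathbb EY^4\le1$ and $\mathbb Ee^{|U_l|}\le C$ for all $l$, where $C$ is the constant in (4). For every $\varepsilon$ there is $n$ with the following property. If two laws in $\mathcal S$ give values of $\mathbb E[f_j(Y)\langle t,U\rangle^k]$ within $1/n$ of each other for all $j,k\le n$ and $|t|\le1$, then their $W_2$ distance is at most $\varepsilon$.

*Proof.* The set $\mathcal S$ is compact in $W_2$. The functionals in the statement are continuous on it, by uniform integrability. If the claim failed for every $n$, a subsequential limit would give two distinct laws on which all the functionals agree. For rational $s$ and any $t$, the function $\lambda\mapsto\mathbb Ee^{isY+\lambda\langle t,U\rangle}$ is analytic in a strip around the imaginary axis. Its derivatives at zero agree for the two laws. Their characteristic functions therefore agree, which is a contradiction. ∎

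Take $n\ge3$ as in Lemma 2. Consider the tensors
$$
\kappa_k\quad(3\le k\le n),\qquad C_{j,k}=\mathbb E[f_j(Y)\mathcal H_k(X)]\quad(1\le j,k\le n).
$$
View each as a trilinear form by grouping all but its last two arguments. Missing arguments range over $\mathbb R$. By Lemma 1, each of these forms has $[\![\cdot]\!]$ bounded in terms of $n$. For $C_{j,k}$, this follows from $\|C_{j,k}\|_F\le k!$.

Estimate these tensors and $\operatorname{Cov}X$ within $\delta$ in Frobenius norm. Let $T$ be the block-diagonal sum of the estimated forms, divided by a constant depending on $n$ so that it is balanced.

Suppose $\Delta(A,A')\le\delta$. For $|t|\le1$, put $a=At$ and $b=A't$, so that $|a|,|b|\le1$. A symmetric tensor $M$ of order $k$ satisfies
$$
|\langle M,a^{\otimes k}-b^{\otimes k}\rangle|\le k\|M[a-b]\|,
$$
by telescoping. Thus the cumulants of $\langle a,X\rangle$ and $\langle b,X\rangle$ up to order $n$ differ by $O_{n,r}(\delta)$. Order two is covered by the covariance term of $\Delta$. By (4), their moments up to order $n$ then also differ by $O_{n,r}(\delta)$. The values of $C_{j,k}$ at $a^{\otimes k}$ and $b^{\otimes k}$ obey the same bound. Finally, (5) gives
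$$
\mathbb E[f_j(Y)\langle a,X\rangle^k]=\sum_{l=0}^k\binom kl\langle C_{j,l},a^{\otimes l}\rangle\,\mathbb E\langle a,X\rangle^{k-l},
$$
where $C_{j,0}=\mathbb Ef_j(Y)$. For small enough $\delta$, Lemma 2 applies. This proves the proposition under Assumption 2.

### A.3 Lipschitz Models

Let $Z=(X,Y)-\mathbb E(X,Y)=\Phi(G)\in\mathbb R^d$, where $d=p+1$ and $\Phi$ is 1-Lipschitz. Let $\Sigma=\operatorname{Cov}Z\preceq I$.

**A Stein Kernel.** For an independent copy $G'$ of $G$, put
$$
\tau=\int_0^1D\Phi(G)\,D\Phi\big(tG+\sqrt{1-t^2}\,G'\big)^\top dt.
$$
Then $\|\tau\|\le1$. The Gaussian covariance identity, used in this way by Chatterjee (2009), gives
$$
\mathbb E[F(Z)\langle v,Z\rangle]=\mathbb E[\nabla F(Z)^\top\tau v] \tag{6}
$$
for smooth $F$ whose gradient has polynomial growth. In particular, $\mathbb E\tau=\Sigma$. For polynomials $F$ of degree at most $n$, define
$$
T_0(F,a,v)=\mathbb E[F(Z)\,a^\top(\tau-\Sigma)v],\qquad\|F\|_1^2=\mathbb EF(Z)^2+\mathbb E|\nabla F(Z)|^2.
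$$

**Lemma 3.** For any Euclidean norm on these polynomials that dominates $\|\cdot\|_1$, we have $[\![T_0]\!]\le3$.

*Proof.* By Cauchy–Schwarz, the functional $F\mapsto T_0(F,e_i,v)$ has squared norm at most $\mathbb E(e_i^\top(\tau-\Sigma)v)^2$. Summing over $i$ gives
$$
\|T_0(\cdot,\cdot,v)\|_F^2\le\mathbb E|\tau v|^2\le|v|^2.
$$
The second argument is handled in the same way, with $\tau^\top$ in place of $\tau$.

For the first argument, let $M$ be a $d\times d$ matrix. Apply (6) to $F(z)z_i$ with $v=e_j$, multiply by $M_{ij}$, and sum. This gives
$$
\mathbb E[F\langle M,\tau-\Sigma\rangle]=\operatorname{Cov}(F,Z^\top MZ)-\mathbb E[\nabla F^\top\tau M^\top Z].
$$
The Gaussian Poincaré inequality gives $\operatorname{Var}(Z^\top MZ)\le\mathbb E|(M+M^\top)Z|^2\le4\|M\|_F^2$. Also, $\mathbb E|M^\top Z|^2\le\|M\|_F^2$. The right side is therefore at most $3\|F\|_1\|M\|_F$ in absolute value. ∎

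**Learning the Form.** The kernel $\tau$ is not observed, but the values of $T_0$ that we need are functions of the moments. By (6),
$$
T_0(\langle a,\cdot\rangle^k,a,v)=P_k(a,v):=\frac{\mathbb E[\langle a,Z\rangle^{k+1}\langle v,Z\rangle]}{k+1}-a^\top\Sigma v\;\mathbb E\langle a,Z\rangle^k.
$$
Fix $R\ge2$. Take $n=\lceil CR^2\rceil$ and $\zeta=(Rd)^{-Cn}$, with $C$ large. Estimate the Gram matrix of $\|\cdot\|_1$ in the monomial basis within $\zeta/2$ in operator norm, and add $\zeta I$. The resulting Euclidean norm satisfies
$$
\|F\|_1^2+\tfrac\zeta2|F|_{\rm coef}^2\le\|F\|_*^2\le\|F\|_1^2+2\zeta|F|_{\rm coef}^2,
$$
where $|F|_{\rm coef}$ is the Euclidean norm of the coefficients. Also estimate each coefficient of $P_k$, for $k\le n$, within $\zeta$.

Now find a form $T_1$ satisfying two conditions:

- $[\![T_1]\!]\le4$ with respect to $\|\cdot\|_*$.
- For each $k\le n$, the coefficients of $(a,v)\mapsto T_1(\langle a,\cdot\rangle^k,a,v)$ are within $2\zeta$ of the estimated coefficients of $P_k$.

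These are three operator-norm constraints and finitely many linear ones. By Lemma 3, $T_0$ is feasible, and so is a ball of radius $(Rd)^{-O(n)}$ around it. The ellipsoid method therefore finds $T_1$. The sample size and running time are $(Rd)^{O(n)}$, apart from the dependence on $\alpha$.

For $|a|\le R$, let $F_a$ be the degree-$n$ Taylor polynomial of $e^{i\langle a,z\rangle}$. Gaussian concentration gives $\|\langle a,Z\rangle\|_{L^{2k}}\le C'R\sqrt k$ for an absolute $C'$. Taylor's remainder bound and the choice of $n$ then give
$$
\|F_a-e^{i\langle a,\cdot\rangle}\|_1\le2^{-n}.
$$
Since $|F_a|_{\rm coef}\le3(R\sqrt d)^n$, it follows that $\|F_a\|_*\le3R$. The coefficient constraints give
$$
|T_1(F_a,a,v)-T_0(F_a,a,v)|\le\sum_{k\le n}\frac{3\zeta}{k!}(R\sqrt d)^{k+1}\sqrt d\,|v|\le2^{-n}|v|.
$$
Consequently, $\mathcal D(a,v):=\mathbb E[e^{i\langle a,Z\rangle}a^\top(\tau-\Sigma)v]$ satisfies
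$$
\sup_{|a|\le R}|\mathcal D(a,v)|\le3R^2\|T_1[v]\|+3R\,2^{-n}|v|. \tag{7}
$$

**Comparing Characteristic Functions.** Put $\varphi(a)=\mathbb Ee^{i\langle a,Z\rangle}$ and $q(a)=a^\top\Sigma a$. By (6),
$$
\partial_v\big(\varphi e^{q/2}\big)(a)=-\mathcal D(a,v)\,e^{q(a)/2}.
$$
Let $|a|,|b|\le R$, ordered so that $q(a)\ge q(b)$. Since $q$ is convex, it is at most $q(a)$ on the segment between them. Integrating along that segment gives
$$
\big|\varphi(a)-\varphi(b)e^{-(q(a)-q(b))/2}\big|\le\sup_{|x|\le R}|\mathcal D(x,a-b)|.
$$
In words, the projection along $a$ is close to the projection along $b$ plus independent Gaussian noise. Together with (7), this gives
$$
|\varphi(a)-\varphi(b)|\le3R^2\|T_1[a-b]\|+6R^22^{-n}+\tfrac12|q(a)-q(b)|. \tag{8}
$$

**Conclusion.** Estimate $\operatorname{Cov}X$ and $\operatorname{Cov}(X,Y)$ within $\zeta$ in norm, by $\hat\Sigma$ and $\hat\gamma$. For $v\in\mathbb R^p$, set
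$$
T[v]=\tfrac16\big(T_1[(v,0)]\oplus\langle\hat\gamma,v\rangle\big).
$$
This form is balanced. Suppose $\Delta(A,A')\le\delta$. For $|(t,t_0)|\le R$, apply (8) to $a=(At,t_0)$ and $b=(A't,t_0)$. On that ball, the characteristic functions of $\pi(A)$ and $\pi(A')$ differ by at most
$$
CR^3\delta+CR^2(2^{-n}+\zeta).
$$
Take $s=\varepsilon/C_r$, $R=s^{-2}$ and $\delta=s^{2r+12}/C_r$, with large enough constants. The difference is then at most $s^{2r+6}$. Lemma 4, in dimension $r+1$, gives $W_2(\pi(A),\pi(A'))\le\varepsilon$. Since $n=O(s^{-4})$, the stated bounds on $K$ and $1/\delta$ follow. ∎

### A.4 Supporting Lemma

**Lemma 4.** Let $s\in(0,1)$. Suppose two laws on $\mathbb R^k$ have fourth moments bounded in terms of $k$, and their characteristic functions differ by at most $s^{2k+4}$ on the ball of radius $s^{-2}$. Then their $W_2$ distance is at most $C_ks$.

*Proof.* Convolve both laws with $\mathcal N(0,s^2I)$, which moves each by at most $s\sqrt k$. By Fourier inversion, the resulting densities differ uniformly by at most
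$$
C_ks^{-k}\big(s^{2k+4}+e^{-1/(4s^2)}\big)\le C_ks^{k+4}.
$$
Both have mass at most $C_ks^4$ outside the ball of radius $1/s$. Their total variation distance is therefore at most $C_ks^4$. Under a maximal coupling, Cauchy–Schwarz bounds the expected squared distance by $C_ks^2$. ∎

## B PROOF OF PROPOSITION 2

We use the following inequality (Tropp, 2015, Theorem 4.1.1). For $N\times N$ matrices $M_j$ and independent standard Gaussian or Rademacher variables $g_j$,
$$
\mathbb E\Big\|\sum_jg_jM_j\Big\|\le\sqrt{2\log(2N)}\;\max\Big(\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big)^{1/2}. \tag{9}
$$
If $M_j=T[v_j]$ for a balanced form and an orthonormal basis $(v_j)$, the maximum is at most one. Indeed, $x^\top\sum_jM_jM_j^\top x=\|T(x,\cdot,\cdot)\|_F^2$, and similarly for the other sum.

Put $M^\circ=(1,\theta^\circ)(1,\theta^\circ)^\top$.

**The Gaussian Guess.** By (9), $\mathbb E\|z\|_T\le\sqrt2\delta$. The symmetric set $\mathcal C=\{v:\|v\|_T\le3\delta\}$ therefore has probability at least $1/2$. Shifting the Gaussian density and using symmetry,
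$$
\mathbb P(z\in\theta^\circ+\mathcal C)=e^{-|\theta^\circ|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1_{\mathcal C}(z)\cosh(\langle z,\theta^\circ\rangle/\sigma^2)\big]\ge\tfrac12(2N)^{-1/(2\delta^2)}.
$$
Condition on this event.

**The Sampled Quadratics.** Let $W$ range over symmetric matrices of nuclear norm at most 4. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991), followed by (9), give
$$
\mathbb E\sup_W\Big(\sum_i\omega_i|\langle Q_i,W\rangle|-\frac1m\sum_t|\langle Q_{i_t},W\rangle|\Big)\le\frac8m\,\mathbb E\Big\|\sum_tg_tQ_{i_t}\Big\|\le12\delta,
$$
where the $g_t$ are Rademacher variables. The supremum is nonnegative, so it is at most $24\delta$ with probability at least $1/2$.

Given the indices, each $c_t$ is within $\delta$ of $q_{i_t}(\theta^\circ)$ with probability at least $\delta/5$. Condition on all these events. Then $M^\circ\in\mathcal K$, and every $M\in\mathcal K$ satisfies
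$$
\|u(M)-\theta^\circ\|_T\le7\delta,\qquad\sum_i\omega_i|\langle Q_i,M-M^\circ\rangle|\le27\delta. \tag{10}
$$

**The Added Constraints.** Let $M$ and $M'$ be consecutive minimizers in Step 4, and put $h=(-c,y)$. Then
$$
h^\top Mh\ge y^\top V(M)y>\delta^4,\qquad h^\top M'h\le\delta^4/2.
$$
Since $|h|^2\le2$, we have $\|M'-M\|_F\ge\delta^4/4$. The matrix $M$ is the projection of zero onto a convex set containing $M'$, so
$$
\|M'\|_F^2\ge\|M\|_F^2+\|M'-M\|_F^2\ge\|M\|_F^2+\delta^8/16.
$$
All feasible matrices have $\|M\|_F\le\operatorname{tr}M\le2$. Step 4 therefore adds at most $64\delta^{-8}$ constraints, which proves the bound on the running time.

Given the past, each $c$ is within $\delta^2/2$ of $\langle y,\theta^\circ\rangle$ with probability at least $\delta^2/5$. In that case $M^\circ$ stays feasible. With probability at least $(\delta^2/5)^{64\delta^{-8}}$, the algorithm thus reaches Step 5. At that point (10) holds, $\|V\|\le\delta^4$ and $|u|^2+\operatorname{tr}V\le1$.

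**Rounding.** Write $\theta'=u+\sum_jg_j\sqrt{\lambda_j}v_j$, where $(\lambda_j,v_j)$ are the eigenpairs of $V$ and the $g_j$ are standard Gaussian. Fix $i$. Put $M_j=\sqrt{\lambda_j}\,T_i[v_j]$ and $W=\sum_jg_jM_j$. Since $T_i$ is balanced, both $\sum_jM_jM_j^\top$ and $\sum_jM_j^\top M_j$ have operator norm at most $\delta^4$ and trace at most one. By Wick's formula,
$$
\mathbb E\operatorname{tr}(WW^\top)^2=\operatorname{tr}\Big(\sum_jM_jM_j^\top\Big)^2+\operatorname{tr}\Big(\sum_jM_j^\top M_j\Big)^2+\sum_{j,k}\operatorname{tr}(M_jM_k^\top)^2.
$$
The last sum is at most $\sum_{j,k}\|M_jM_k^\top\|_F^2=\operatorname{tr}(\sum_jM_j^\top M_j)^2$. Hence $\mathbb E\|W\|^4\le3\delta^4$, and so $\mathbb E\|\theta'-u\|_T\le2\delta$.

Next, $\mathbb Eq_i(\theta')=\langle Q_i,M\rangle$. The variance formula for a Gaussian quadratic gives
$$
\operatorname{Var}q_i(\theta')\le8\|V\|+2\|V\|\operatorname{tr}V\le10\delta^4.
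$$
Likewise, $|\theta'|^2$ has mean at most one and variance at most $10\delta^4$. The final rescaling satisfies $\rho(\theta,\theta')\le3(|\theta'|^2-1)_+$.

With (10), these bounds give $\mathbb E\rho(\theta,\theta^\circ)\le C\delta$. By Markov's inequality, rounding succeeds with probability at least $1/2$ after doubling $C$.

**Conclusion.** The overall success probability is at least
$$
\tfrac18(2N)^{-1/(2\delta^2)}(\delta/5)^m(\delta^2/5)^{64\delta^{-8}}\ge N^{-C\delta^{-9}}.\qquad∎
$$

## C PROOFS OF THEOREM 1, THEOREM 2 AND COROLLARY 2

It suffices to obtain errors $C_r\varepsilon$ and failure probability $C\alpha$, and then rescale $\varepsilon$ and $\alpha$. Apply Proposition 1 in each environment with failure probability $\alpha/E$. This gives $\delta$, $K$ and the objects $T_e,\hat\Sigma_e,\Delta_e$. Put $\delta_1=\delta\varepsilon^2$.

For $A,A'$ in the unit ball, we always have $W_2(\pi_e(A),\pi_e(A'))\le2$. Markov's inequality over $e$ therefore gives
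$$
\sum_ew_e\Delta_e(A,A')\le C_r\delta_1\quad\Longrightarrow\quad\sum_ew_eW_2^2(\pi_e(A),\pi_e(A'))\le C_r\varepsilon^2. \tag{11}
$$
We run Algorithm 1 with parameter $\delta_1$ and $N=\max(\lceil p^K\rceil,pr+1)$, padding the forms with zeros.

### C.1 Proof of Theorem 1

Here $r=1$. Setting the predictors in $S$ to zero preserves the assumptions, so we may take $S=\emptyset$.

**The Means.** The means of the predictors may be arbitrarily large, so we first change variables. Let $\bar x$ and $\bar y$ be the weighted averages of $\mathbb EX^e$ and $\mathbb EY^e$. Let $H$ have rows $\sqrt{w_e}(\mathbb EX^e-\bar x)^\top$, and let $h$ have entries $\sqrt{w_e}(\mathbb EY^e-\bar y)$. Splitting each quantile function in (1) into its mean and its centered part gives
$$
\mathrm{WV}(\beta)=|h-H\beta|^2+\mathrm{WV}_0(\beta).
$$
Here $\mathrm{WV}_0(\beta)$ is the Wasserstein variance of the centered residuals, and it is at most 4 on the unit ball.

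Let $\beta^\circ$ be a global minimizer. Since $\mathrm{WV}(0)\le1$ and $|h|\le1$, we have $|H\beta^\circ|\le2$. Estimate $H$ and $h$ within $\delta_1$ in norm, and set
$$
J=4(I+\hat H^\top\hat H)^{-1/2}.
$$
Then $\|J\|\le4$ and $\|\hat HJ\|\le4$. The vector $\theta^\circ=J^{-1}\beta^\circ$ lies in the unit ball.

**The Candidates.** Write $\beta=J\theta$, and give Algorithm 1 the following input:

- For each $e$, an index of weight $w_e/3$, with form $T_e[J\theta]/4$ and quadratic $\beta^\top\hat\Sigma_e\beta/32$.
- Two indices of weight $1/3$, with zero form and quadratics $|\beta|^2/32$ and $|\hat h-\hat H\beta|^2/32$.

Run $N^{C\delta_1^{-9}}\log(1/\alpha)$ independent trials. By Proposition 2, with probability at least $1-\alpha$ one of them gives
$$
\sum_ew_e\Delta_e(\beta,\beta^\circ)\le C\delta_1,\qquad|\beta|^2\le1+C\delta_1,\qquad\big||\hat h-\hat H\beta|^2-|\hat h-\hat H\beta^\circ|^2\big|\le C\delta_1.
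$$
Replace every candidate by $\beta/\max(1,|\beta|)$. Since $|\beta|\le4$ and $|\hat H\beta|\le4$, these bounds persist with a larger $C$.

For the successful candidate, $|h-H\beta|^2$ is then within $C\delta_1$ of its value at $\beta^\circ$. The map $(y,u)\mapsto y-u$ is $\sqrt2$-Lipschitz, and centering does not increase $W_2$. So (2) and (11) give $|\mathrm{WV}_0(\beta)-\mathrm{WV}_0(\beta^\circ)|\le C\varepsilon$. Hence $\mathrm{WV}(\beta)\le\mathrm{WV}(\beta^\circ)+C\varepsilon$.

**Selection.** Every candidate has $\mathrm{WV}(\beta)\le C$, and its residuals have bounded central fourth moments. The empirical law of $n$ fresh residuals is therefore at expected squared $W_2$ distance at most $Cn^{-1/3}$ from the true law (Fournier and Guillin, 2015, Theorem 1).

By (2), a batch of $C\varepsilon^{-6}$ observations per environment estimates $\mathrm{WV}(\beta)$ within $\varepsilon$, with probability at least $3/4$. If there are $\ell$ candidates, medians over $C\log(2\ell/\alpha)$ batches are accurate for all of them with probability at least $1-\alpha$. Return the candidate with the smallest median, together with that median.

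The exponent of $p$ is $O(K\delta_1^{-9})$. Under Assumption 3, this is at most $\varepsilon^{-C}$. ∎

### C.2 Proofs of Theorem 2 and Corollary 2

Take $\theta=A\in\mathbb R^{pr}$, and estimate each $\mathbb EX^e$ within $\delta_1$ by $\hat m_e$. Use two families of indices:

- The index $(e,l,l')$ has weight $w_e/(2r^2)$, form $T_e[a_l]$ and quadratic $a_l^\top\hat\Sigma_ea_{l'}/2$.
- The index $(e,l)$ has weight $w_e/(2r)$, zero form and quadratic $\langle\hat m_e,a_l\rangle/2$.

Fix $A$. With probability at least $N^{-C\delta_1^{-9}}$, a trial returns $A'$ with
$$
\sum_ew_e\big(\Delta_e(A,A')+|(A-A')^\top\mathbb EX^e|\big)\le C_r\delta_1.
$$
Each mean difference is at most 2. With (11), this shows that the sum in Theorem 2 is at most $C_r\varepsilon^2$.

The unit ball has a Euclidean $\varepsilon$-net of size at most $(3/\varepsilon)^{pr}$. After
$$
N^{C\delta_1^{-9}}\big(pr\log(3/\varepsilon)+\log(1/\alpha)\big)
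$$
trials, every point of the net has such a representative with probability at least $1-\alpha$. The map $A\mapsto\operatorname{law}(Y^e,A^\top X^e)$ is $\sqrt2$-Lipschitz, so the conclusion extends to the whole ball. This proves Theorem 2.

For Corollary 2, put $U=(Y^e,A^\top X^e)$, so that $\mathbb E|U|^4\le C_r$. If $\psi,\psi'\in\Psi$ are within $\varepsilon$ on the ball of radius $1/\varepsilon$, then
$$
\mathbb E(\psi(U)-\psi'(U))^2\le\varepsilon^2+4\,\mathbb E\big[|U|^2\mathbf 1\{|U|>1/\varepsilon\}\big]\le C_r\varepsilon^2.
$$
By (2) and Theorem 2, some pair in $\mathcal L\times\Psi_\varepsilon$ is within $C_r\varepsilon$ of the infimum. Select a pair as in Appendix C.1. ∎

## D PROOFS OF THEOREM 3 AND INEQUALITY (3)

### D.1 First Steps

The standard deviations of two real laws differ by at most their $W_2$ distance. If their central sixth moments are at most $s^6$, then their fourth cumulants satisfy
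$$
|\kappa_4(\nu)-\kappa_4(\nu')|\le Cs^3W_2(\nu,\nu'). \tag{12}
$$
To see this, center the laws, couple them optimally, and apply Cauchy–Schwarz to the differences of squares and of fourth powers. The centered uniform law with unit variance has fourth cumulant $-6/5$.

### D.2 Proof of Theorem 3(a)

Under the hypothesis, $k$-clique on $n$ vertices has no algorithm with running time $f(k)n^{o(k)}$ (Chen et al., 2006). Taking $k$ copies of the vertex set gives the same bound for the multicolored version, in which the clique must contain one vertex of each of $k$ colors.

Take such an instance with $k\ge3$. Label its vertices by distinct elements of $\mathbb F_2^\ell$, where $\ell=\lceil\log_2n\rceil$. Group the edges between different colors according to their pair of colors.

**The Model.** The predictors are $X_1$ and one variable $X_f$ for each edge $f$. The target is $Y=X_1+G_0$, where $G_0$ is an independent standard Gaussian. In each environment, the *active* predictors are independent and uniform on $[-\sqrt3,\sqrt3]$, and the others are set to zero. There are $J\le k^3$ types of environment, each with total weight $1/J$:

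1. One reference environment, in which only $X_1$ is active.
2. For each group, one environment in which exactly the edges of that group are active.
3. For each color $i$ and each pair of distinct groups $g,g'$ containing it, a type made of $2^\ell$ equally weighted environments indexed by $z\in\mathbb F_2^\ell$. Let $v_i(f)$ be the label of the endpoint of $f$ with color $i$. The active edges are those $f\in g$ with $\langle z,v_i(f)\rangle=1$ and those $f\in g'$ with $\langle z,v_i(f)\rangle=0$.

Assumptions 1–3 hold with $L=3$ and $B=k$. Both $p$ and $E$ are polynomial in $n$ and $k$.

**If There Is a Clique.** Let $\beta$ be the indicator of its edges. Exactly one of these edges is active in every environment other than the reference. All residuals then have the same law, so $\Gamma_{-1}=0$.

**If the Minimum Is Small.** Suppose $\beta_1=0$ and $\mathrm{WV}(\beta)\le\gamma^2/J$, for a small absolute constant $\gamma$. Comparison through the barycenter shows that, within each type, the average squared distance to the reference law is at most $4\gamma^2$.

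Consider the environment of the second kind for a group $g$. Comparing standard deviations gives $\sum_{f\in g}\beta_f^2=1+O(\gamma)$. The sixth moment of its residual is then bounded, so (12) gives $\sum_{f\in g}\beta_f^4=1+O(\gamma)$. It follows that one edge $f_g$ has $\beta_{f_g}^2=1+O(\gamma)$, and the other edges of $g$ have total squared weight $O(\gamma)$.

Suppose $v_i(f_g)\ne v_i(f_{g'})$ for some $i,g,g'$. For half of all $z$, either both or neither of these two edges are active. In those environments the residual variance is $3+O(\gamma)$ or $1+O(\gamma)$, whereas the reference variance is 2. This contradicts the bound $4\gamma^2$ when $\gamma$ is small. The edges $f_g$ therefore form a clique.

Thus $\Gamma_{-1}$ is zero if there is a clique and at least $\gamma^2/k^3$ otherwise. Accuracy $\varepsilon L^2B^2$ with $\varepsilon=\gamma^2/(27k^5)$ distinguishes the two cases. An algorithm as in (a) would solve clique in time $f'(k)n^{o(k)}$. ∎

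### D.3 Proof of Theorem 3(b)

For a Hermitian matrix $0\preceq M\preceq I$ on $\mathbb C^d\otimes\mathbb C^d$, put
$$
h(M)=\max_{|x|=|y|=1}\langle x\otimes y,M(x\otimes y)\rangle.
$$
Harrow and Montanaro (2013) reduce 3-SAT instances of size $n$ to distinguishing $h(M)=1$ from $h(M)\le1/2$, with $d=2^{\sqrt n\,\mathrm{polylog}\,n}$. Under our hypothesis, this task has no algorithm polynomial in $d$.

Let $G,G'$ be independent standard complex Gaussian vectors in $\mathbb C^d$. Put $W=\sqrt2\,M^{1/2}(G\otimes G')$, viewed in $\mathbb R^{2d^2}$. Let $\xi=\sqrt2\operatorname{Re}(G_1G_1')$. This variable is symmetric, with variance one and fourth cumulant 3. By unitary invariance, $\langle\beta,W\rangle$ has the law of $\sum_js_j\xi_j$. Here the $\xi_j$ are independent copies of $\xi$, and the $s_j$ are the singular values of $M^{1/2}\beta$, viewed as a $d\times d$ matrix.

Take two equally weighted environments, with predictors $(\xi,0)$ in the first and $(0,W)$ in the second. Let $Y=X_1+G_0$ as before. Both covariance matrices are at most $3I$. When $X_1$ is left out, the residual laws are those of $G_0+\xi$ and $G_0+\sum_js_j\xi_j$.

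If $h(M)=1$, a maximizing product vector $\beta$ satisfies $M^{1/2}\beta=\beta$. The two laws then agree, so $\Gamma_{-1}=0$.

If $h(M)\le1/2$, every $|\beta|\le1$ gives $\max_js_j^2\le1/2$ and $\sum_js_j^2\le1$. The two fourth cumulants are then $3$ and $3\sum_js_j^4\le3/2$. The sixth moments are uniformly bounded, so (12) gives $\Gamma_{-1}\ge1/C$.

By (2), replacing $M^{1/2}$ by a nearby rational contraction changes $\sqrt{\Gamma_{-1}}$ by at most their distance in operator norm. The models can therefore be sampled in polynomial time while keeping a constant gap. ∎

### D.4 Proof of Inequality (3)

Let $|\beta|\le B$ and $\beta_k=0$. Put $a=(-\beta,1)$ and $c=(I-\mathbf B_2)^{-\top}a$, and let $m=\max_{j\le p}|c_j|$. The residual has fourth cumulant zero in environment 1 and $-\frac65\sum_{j\le p}c_j^4$ in environment 2.

The last coordinate of $a=c-\mathbf B_2^\top c$ gives $|c_{p+1}|\ge1-bm$. The $k$th coordinate gives $|\beta_k^*c_{p+1}|\le(1+b)m$. Since $|\beta_k^*|\le b$, these imply $|\beta_k^*|\le(1+b)^2m$.

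The central sixth moments of the residuals are at most $(CLB)^6$. By (12), their $W_2$ distance is at least $m^4/(C(LB)^3)$. For two equally weighted environments, $\mathrm{WV}=W_2^2/4$, which proves (3). ∎
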